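# Linear convergence of the restarted BFGS method for most minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that a classical method of smooth minimization solves most minimax problems at a linear rate, provided that it is restarted. Consider the BFGS method with a Wolfe line search whose first trial step is random. At each iteration, with an arbitrarily small fixed positive probability, reset its matrix to a random one. Let the objective be a generic coercive maximum of finitely many $C^2$ functions, or almost any coercive linear perturbation of a semialgebraic function of maximum type. We prove that, from almost every starting point, the iterates converge R-linearly to a stationary point with probability one. Convexity is not assumed and the dimension is arbitrary. We also treat deterministic restarts near a nondegenerate unique minimizer with at most $n$ active functions on $\mathbb R^n$. There convergence from all nearby points holds exactly when the restart period is at least the number of active functions. Rates are measured in iterations.

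**Keywords** BFGS method · Generic property · Linear convergence · Minimax problem

**Mathematics Subject Classification** 90C47 · 90C53 · 49J52 · 54E52

## 1 Introduction

We consider the minimax problem

$$F(x)=\max_{\alpha\in\mathcal A}f_\alpha(x)\to\min,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $\mathcal A$ is a compact metric space and $f_\alpha(x)$, $\nabla f_\alpha(x)$ are continuous in $(x,\alpha)$. Such an $F$ is said to be of *maximum type*. Examples are finite maxima of smooth functions, norms and largest eigenvalues of smooth maps, and sums of these.

Answering a question of Rubinov, Zaslavski [16] proved that a typical maximum of two $C^1$ functions is nondifferentiable at every minimizer where both are active. He inferred that smooth minimization methods are in general unsuitable for minimax problems. The failures of steepest descent [1, 14] support this view. In the experiments of Lewis and Overton [10], however, the BFGS method converges linearly on nonsmooth problems, and they asked for an explanation.

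Guo and Lewis [8] proved convergence of BFGS for the Euclidean norm and related functions. Xie [15] proved it for nondegenerate maxima of strongly convex functions in the plane, and also studied failure. Gebken [7] treated every dimension under unproved assumptions on the quasi-Newton matrices. Linear or nearly linear rates are known for methods designed for nonsmooth problems [5, 9, 17]. To our knowledge, no linear rate was known for a quasi-Newton method on a generic class of nonsmooth problems in arbitrary dimension. We prove one for the restarted method.

Denote by $x\cdot y$ the inner product, by $B(x,\rho)$ the closed ball and by $P_S$ the orthogonal projector onto a subspace $S$. Set
$$\partial F(x)=\operatorname{conv}\{\nabla f_\alpha(x): f_\alpha(x)=F(x)\}.$$
A point $z$ is *stationary* if $0\in\partial F(z)$. The function $F$ is *coercive* if $F(x)\to\infty$ as $|x|\to\infty$.

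Fix $0<c_1<c_2<1$ and $\phi\in[0,1]$. Given a point of differentiability $x_k$ and a positive definite matrix $H_k$, put

$$g_k=\nabla F(x_k),\qquad s_k=-t_kH_kg_k,\qquad x_{k+1}=x_k+s_k,\qquad y_k=g_{k+1}-g_k. \tag{1.2}$$

The step $t_k>0$ must lead to a point of differentiability and satisfy the Wolfe conditions

$$F(x_{k+1})\le F(x_k)+c_1\,g_k\cdot s_k,\qquad g_{k+1}\cdot s_k\ge c_2\,g_k\cdot s_k. \tag{1.3}$$

With the index $k$ omitted and $Q=I-sy^T/(s\cdot y)$, the next matrix is

$$H_{k+1}=\phi\,QHQ^T+(1-\phi)\Big(H-\frac{Hyy^TH}{y^THy}\Big)+\frac{ss^T}{s\cdot y}. \tag{1.4}$$

This is the BFGS method for $\phi=1$ and the DFP method for $\phi=0$. If $g_k=0$, the sequence stays at $x_k$. The method has no access to the individual functions $f_\alpha$.

The *randomized method* has a parameter $\pi\in(0,1)$. All its random choices are independent.

- At iteration $0$, and with probability $\pi$ at each later iteration, $H_k$ is replaced before use by a Wishart matrix $XX^T$. Here $X$ is an $n\times n$ standard Gaussian matrix.
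- The step is found by the bracketing search of [10], with first trial $t$ uniform on $[1,2]$. Initially $t^-=0$ and $t^+=\infty$. If the first condition in (1.3) fails, set $t^+=t$. If only the second fails, set $t^-=t$. If both hold, accept $t$. The next trial is $(t^-+t^+)/2$, or $2t^-$ while $t^+=\infty$.

We study the following property of $F$.

**(P)** For almost every $x_0$ and every choice of $c_1,c_2,\phi,\pi$, with probability one the randomized method is well defined and there is a stationary point $z$ such that $\limsup_{k\to\infty}|x_k-z|^{1/k}<1$.

Denote by $\mathcal M$ the set of all $(f_1,\dots,f_m)\in C^2(\mathbb R^n)^m$ for which $F=\max_if_i$ is coercive. We equip it with the complete metric $\min\{1,\max_i\|f_i-\tilde f_i\|_2\}$, where $\|\cdot\|_2$ is the supremum over $\mathbb R^n$ of the derivatives of order at most two. This is the $C^2$ analog of the space used in [16].

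**Theorem 1.1** *(a) For all $m$ and $n$ there is an everywhere dense $G_\delta$ set $\mathcal G\subset\mathcal M$ such that $\max_if_i$ has property (P) for each $(f_1,\dots,f_m)\in\mathcal G$.*

*(b) Let $F$ be semialgebraic and of maximum type. For almost every $a\in\mathbb R^n$, if $F(x)-a\cdot x$ is coercive, then it has property (P).*

For a convex objective the limit is the point of minimum. Part (b) covers largest eigenvalues of symmetric polynomial matrices, which need not be finite maxima of smooth functions.

For finite maxima no randomness is needed near the solution. Call a stationary point $z$ of $\max_if_i$ *simple* if the following usual nondegeneracy conditions hold:

- the active gradients are affinely independent;
- the weights $\lambda_i$ of their vanishing convex combination are positive;
- the form $\sum\lambda_i\nabla^2f_i(z)$ is nonsingular on their orthogonal complement $T$.

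Each problem in the set $\mathcal G$ constructed below has a unique point of minimum, and this point is simple.

**Theorem 1.2** *Let $(f_1,\dots,f_m)\in\mathcal M$ have a unique point of minimum $z$, which is simple and has $r+1$ active functions. Fix $N\ge1$. Consider any sequence satisfying (1.2)–(1.4) in which $H_k$ is replaced by $I$ whenever $N$ divides $k$. There are a neighborhood $U$ of $z$ and constants $\rho<1$ and $C$, independent of the sequence, such that the following holds when $x_0\in U$.*

*(a) If $N\ge r+1$, then $F(x_{iN})-F(z)\le\rho^i\,(F(x_0)-F(z))$ for all $i$.*

*(b) If $N\le r<n$ and $|P_T(x_0-z)|>C|x_0-z|^2$, then the sequence converges to a nonstationary point.*

The starting points in (b) form a set of density one at $z$. Thus, at a typical nondifferentiable minimum of two $C^2$ functions with $n\ge2$, steepest descent ($N=1$) fails, while every period $N\ge2$ gives linear convergence.

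We do not treat the method without restarts, which is the subject of Challenge 7.1 in [10]. Our constants are not explicit, and we do not bound the number of trials in a line search.

The closest antecedent of our argument is [7]. It shows, under an assumption on the matrices, that the first iterations near a minimizer visit each smooth piece once, and it relates this to restarts. Lemma 2.2 proves such behavior unconditionally. Restarting after $r+1$ steps also has a precedent in Luenberger's treatment of smooth penalty functions [11].

## 2 Auxiliary results

Let $F$ be of maximum type. Then $F$ is locally Lipschitz, $\partial F$ is locally bounded with closed graph, and $F'(x;\cdot)$ is the support function of $\partial F(x)$. Moreover, uniformly on bounded sets,

$$F(x')\ge F(x)+g\cdot(x'-x)-o(|x'-x|),\qquad g\in\partial F(x). \tag{2.1}$$

A *cycle of length $N$* consists of $N$ iterations (1.2)–(1.4) without an intermediate reset, numbered from $0$. It ends early if a gradient vanishes. It is *$A$-bounded* if $A^{-1}I\preceq H_0\preceq AI$. For a cycle set

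$$\gamma_j=g_j^TH_jg_j,\quad p_j=-H_jg_j/\gamma_j,\quad \delta_j=t_j\gamma_j,\quad \theta_j=y_j\cdot p_j,\quad \sigma_j=\theta_j\delta_j,\quad D=\sum_j\delta_j .$$

Then $s_j=\delta_jp_j$, $g_j\cdot p_j=-1$ and $\sigma_j=s_j\cdot y_j$. Conditions (1.3) become

$$F(x_j)-F(x_{j+1})\ge c_1\delta_j,\qquad \theta_j=1+g_{j+1}\cdot p_j\ge1-c_2. \tag{2.2}$$

Put
$$S_j=\operatorname{span}\{g_0,\dots,g_j\},\qquad \eta_j=\operatorname{dist}(0,\operatorname{aff}\{g_0,\dots,g_j\}),\qquad \Sigma_j=\sum_{i<j}\sigma_i .$$
The correction $H_{j+1}-H_j$ is determined by $s_j$, $y_j$ and $H_jy_j$, and its range lies in the span of $s_j$ and $H_jy_j$. By induction,

$$p_j\in H_0S_j, \tag{2.3}$$

and the computation of $H_jg_j$ uses $H_0$ only through $H_0g_0,\dots,H_0g_j$.

The first lemma says that after short steps all the earlier gradients have almost the same slope along the new direction.

**Lemma 2.1** *There is $K=K(j,A,c_2)$ such that each $A$-bounded cycle with $\eta_j>0$ and $\Sigma_j\le\eta_j^2$ satisfies*

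$$|p_j|\le K/\eta_j,\qquad |1+g_i\cdot p_j|\le K\,\Sigma_j^{1/2}/\eta_j\quad(0\le i\le j).$$

*Proof* Put $\eta=\eta_j$, $\varepsilon=\Sigma_j^{1/2}/\eta\le1$ and $G_k=H_k-\gamma_kp_kp_k^T$. The matrix $G_k$ is positive semidefinite with kernel $\mathbb Rg_k$.

For $k<j$ let $H'_{k+1}=H_{k+1}-s_ks_k^T/\sigma_k$. By (1.4),
$$\xi^TH'_{k+1}\xi\ \ge\ \min_\lambda\,(\xi-\lambda y_k)^TH_k(\xi-\lambda y_k)\qquad\text{for all }\xi .$$
Iterating this inequality and using $H_i\succeq H_i'$, we obtain

$$g_{k+1}^TH'_{k+1}g_{k+1}\ge\eta_{k+1}^2/A\ge\eta^2/A. \tag{2.4}$$

We prove by induction on $k\le j$ that

$$p_k=O(1/\eta),\quad G_k=O(1),\quad 1+g_i\cdot p_k=O(\varepsilon),\quad g_i^TG_kg_i=O(\varepsilon^2\eta^2)\qquad(i\le k), \tag{2.5}$$

with constants depending only on $k,A,c_2$. This is clear for $k=0$.

Assume (2.5) for some $k<j$ and omit the index $k$. Since $\eta_{k+1}>0$ and $y\ne0$, the vector $y$ is not a multiple of $g$. Hence $b=y^TGy/\theta^2>0$. Set
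$$e=\frac{Gy}{\theta b},\qquad \tilde p=p-e,\qquad \tilde G=G-b\,ee^T .$$
Then $g\cdot e=0$, $y\cdot e=\theta$, $0\preceq\tilde G\preceq G$ and $\tilde Gg=\tilde Gy=0$. Substituting $H=\tilde G+b\,ee^T+\gamma\,pp^T$ in (1.4) gives

$$H_{k+1}=\tilde G+\beta\,\tilde p\tilde p^T+\frac{\sigma}{\theta^2}\,pp^T,\qquad \beta=\phi b+(1-\phi)\frac{b\gamma}{b+\gamma}.$$

We have $g_{k+1}\cdot\tilde p=-1$ and $g_{k+1}\cdot p=\theta-1$. In particular, (2.4) yields $b\ge\beta\ge\eta^2/A$. With $\zeta=\theta^{-1}p+(1-\theta^{-1})\tilde p$, direct calculation gives

$$\gamma_{k+1}=\beta+\sigma(1-\theta^{-1})^2,\qquad p_{k+1}=\tilde p-\frac{\sigma(1-\theta^{-1})}{\gamma_{k+1}}\,\zeta,\qquad G_{k+1}=\tilde G+\frac{\beta\sigma}{\gamma_{k+1}}\,\zeta\zeta^T. \tag{2.6}$$

By the Cauchy–Schwarz inequality, $|\xi\cdot e|^2\le\xi^TG\xi/b$ for all $\xi$. Thus $e=O(1/\eta)$ and $g_i\cdot e=O(\varepsilon)$ for $i\le k$. Since $\theta\ge1-c_2$, it follows that $\zeta=O(1/\eta)$ and $g_i\cdot\zeta=O(1)$. Also $\sigma\le\varepsilon^2\eta^2$ and $\sigma/\gamma_{k+1}\le A\varepsilon^2$.

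Now (2.6) gives (2.5) at stage $k+1$ for $i\le k$. For $i=k+1$ the last two quantities in (2.5) vanish. ∎

From now on we often consider sequences of cycles and suppress the index of the sequence.

**Lemma 2.2** *Consider a sequence of $A$-bounded cycles of length $N$ with $x_0\to z$ and $D\to0$. After passing to a subsequence there is $l\le N$ such that:*

*(i) $x_j-x_0=O(D)$ and $g_j\to a_j\in\partial F(z)$ for $j\le l$, and $a_0,\dots,a_l$ are affinely independent;*

*(ii) for $j<l$, the quantities $p_j,\theta_j$ are bounded and $0\notin\operatorname{aff}\{a_0,\dots,a_j\}$;*

*(iii) $l=N$ or $0\in\operatorname{aff}\{a_0,\dots,a_l\}$.*

*Proof* Along a subsequence, (i) and (ii) hold for $l=0$. Assume that they hold for some $l$ for which (iii) fails. By affine independence, $\eta_l$ has a positive limit. Also $\Sigma_l=O(D)\to0$. By Lemma 2.1, $p_l$ is bounded and $1+g_j\cdot p_l\to0$ for $j\le l$.

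Therefore $s_l=O(D)$, and $g_{l+1}$ and $\theta_l$ are bounded. Pass to a subsequence with $p_l\to p$ and $g_{l+1}\to a_{l+1}$. The affine function $a\mapsto1+a\cdot p$ vanishes at $a_0,\dots,a_l$, and by (2.2) it is positive at $a_{l+1}$. Hence (i) and (ii) hold for $l+1$. ∎

## 3 Nondegenerate stationary points

Let $M$ be a $C^2$ submanifold on which $F$ is $C^2$. For $w\in M$, write $P_w$ for the projector onto the tangent space at $w$, and $\nabla_MF(w)$ for the gradient of $F|_M$.

Let $z\in M$ be stationary. Let $V$ be the normal space at $z$, and put $r=\dim V$ and $h=F'(z;\cdot)$. We call $z$ *nondegenerate* if, for some such $M$, the following conditions hold.

**(N1)** $z$ is a critical point of $F|_M$ with nonsingular Hessian.

**(N2)** $h(v)>0$ for all $v\in V\setminus\{0\}$.

**(N3)** There is $C$ such that $|P_wg-\nabla_MF(w)|\le C|x-w|$ for all $x$ and $w\in M$ near $z$ and all $g\in\partial F(x)$.

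Conditions of this kind are used in [2, 4, 5]. They imply $\partial F(z)\subset V$. A simple stationary point is nondegenerate, with $M$ the set where its active functions coincide.

For $x$ near $z$ set
$$E(x)=\operatorname{dist}(x,M)+|x-z|^2 .$$
By (N1) and the Lipschitz property,

$$|F(x)-F(z)|=O(E(x)). \tag{3.1}$$

**Lemma 3.1** *Let $z$ be nondegenerate. Consider sequences $w\to z$ in $M$, $\tau\downarrow0$, $(x-w)/\tau\to v$ and $g\to a$, where $g\in\partial F(x)$. Then*
$$(F(x)-F(w))/\tau\to h(v),\qquad a\in V,\qquad a\cdot v=h(v),\qquad a\in\partial h(v).$$

*Proof* Join $z$ to $w$ by a curve $c$ in $M$ of length $O(|w-z|)$, and put $\xi=x-w$. By (N3), the derivative of $F(c+\xi)-F(c)$ is $O(|\xi||\dot c|)$ almost everywhere. Hence
$$F(w+\xi)-F(w)=F(z+\xi)-F(z)+O(|w-z||\xi|),$$
which proves the first assertion.

Since $a\in\partial F(z)$, we have $a\in V$ and $a\cdot v'\le h(v')$ for all $v'$. Inequality (2.1) with $x'=w$ gives $a\cdot v\ge h(v)$. ∎

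We note two consequences. First, if $r\ge1$, then $F$ is nondifferentiable at all points of $M$ near $z$, because $h(v)+h(-v)>0$ on $V\setminus\{0\}$.

Second, $z$ is an isolated stationary point. Nearby stationary points outside $M$ are excluded by (N2) and the lemma, with $w$ the nearest point of $M$. Those in $M$ are excluded by (N3) and (N1).

**Lemma 3.2** *Let $z$ be nondegenerate. Consider a sequence of $A$-bounded cycles of length $r+1$ with $x_0\to z$, $x_0\ne z$ and $D=o(E(x_0))$. Then in Lemma 2.2 we have $0\in\operatorname{aff}\{a_0,\dots,a_l\}$ and $l<r$.*

*Proof* The vectors $a_j$ lie in $V$, so $l\le r$. By (iii), $0\in\operatorname{aff}\{a_0,\dots,a_l\}$. Assume that $l=r$, and let $w$ be the point of $M$ nearest to $x_0$.

We first show that $|x_0-w|=O(D)$. Otherwise, along a subsequence, $D=o(|x_0-w|)$ and all the vectors $(x_j-w)/|x_0-w|$, $j\le r$, tend to the same unit vector $v\in V$. Lemma 3.1 gives $a_j\cdot v=h(v)>0$ for all $j$. This is impossible, since an affine combination of the $a_j$ vanishes.

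It follows that $E(x_0)\sim|w-z|^2$. Put $q=\nabla_MF(w)$. By (N1), $q\ne0$ and $D=o(|q|^2)$. By (N3),

$$P_wg_j=q+O(D),\qquad j\le r. \tag{3.2}$$

Since $a_0,\dots,a_r$ are affinely independent, the point of $\operatorname{aff}\{g_0,\dots,g_r\}$ nearest to zero has bounded barycentric coordinates. Thus $\eta_r\ge|q|-O(D)\ge|q|/2$ eventually. As $\Sigma_r=O(D)$, Lemma 2.1 gives

$$p_r=O(1/|q|),\qquad 1+g_j\cdot p_r\to0\quad(j\le r). \tag{3.3}$$

Consequently $x_{r+1}-w=O(D/|q|)=o(|q|)$, and (N3) gives $P_wg_{r+1}=q+o(|q|)$.

The normal components $(I-P_w)g_j$, $j\le r$, converge to an affine basis of $V$. Hence there are bounded numbers $\lambda_j$ with sum one such that $g_{r+1}$ and $\sum\lambda_jg_j$ have the same normal component. By (3.2), $g_{r+1}=\sum\lambda_jg_j+o(|q|)$. Together with (3.3) this yields
$$\theta_r=\sum\lambda_j(1+g_j\cdot p_r)+o(1)\to0,$$
contrary to (2.2). ∎

## 4 Proof of Theorem 1.2

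The sublevel sets of $F$ shrink to $z$ and the method is monotone. So all iterates stay in any prescribed neighborhood of $z$ when $U$ is small. In Lemma 2.2 each $a_j$ is one of the $r+1$ active gradients at $z$. Since $z$ is simple, no proper subset of these gradients has zero in its affine hull.

(a) The conclusion of Lemma 3.2 is therefore impossible. Hence there is $c>0$ such that $D\ge cE(x_0)$ for all cycles of length $r+1$ with $H_0=I$ and $x_0$ near $z$. Assertion (a) follows from (2.2), (3.1) and monotonicity.

(b) Consider any sequence of cycles of length $N\le r$ with $H_0=I$ and $x_0\to z$. Then $D\to0$ by (2.2), and in Lemma 2.2 we must have $l=N$. Thus $p_0,\dots,p_{N-1}$ are bounded and $a_0,\dots,a_{N-1}$ are linearly independent.

In view of (2.3), in every cycle starting near $z$, each $p_j$ with $j<N$ is a combination of $g_0,\dots,g_j$ with uniformly bounded coefficients.

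Along the whole sequence of iterates,
$$\sum_k\delta_k\le(F(x_0)-F(z))/c_1=O(|x_0-z|).$$
So the iterates converge to a point $x_\infty$ and stay within $O(|x_0-z|)$ of $z$. Therefore $P_Tg_k$ and $P_Tp_k$ are $O(|x_0-z|)$, and
$$|P_T(x_\infty-x_0)|\le C|x_0-z|^2 .$$
Under the assumption of (b), $x_\infty\ne z$. Since $z$ is an isolated stationary point, Theorem 1.2 is proved. ∎

## 5 Random restarts

In this section $F$ is coercive and satisfies the following condition.

**(Z)** $F$ is differentiable outside a closed null set $Z$, and every line not contained in $Z$ meets $Z$ in a set of length zero.

**Lemma 5.1** *If $x_0\notin Z$, then almost surely all trial points lie outside $Z$ and every line search terminates.*

*Proof* Every trial step is a positive rational multiple of the first one, which has a density and is independent of the direction $d=-H_kg_k$. This gives the first assertion.

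Put $\psi(t)=F(x_k+td)-F(x_k)-c_1t\,g_k\cdot d$ and $\varepsilon=(c_2-c_1)|g_k\cdot d|$. Assume that the search does not terminate. Since $F$ is bounded below, the brackets shrink to a point $t^*$. We have $\psi(t^-)\le0<\psi(t^+)$ and $\psi'(t^-)\le-\varepsilon$, so $\psi(t^*)=0$.

If $t^-=t^*$ at some stage, then $\psi<0$ immediately to the right of $t^*$, a contradiction. Otherwise fix a lower endpoint $t<t^*$ close to $t^*$, and apply (2.1) at the later lower endpoints. In the limit $\psi(t)\ge\varepsilon(t^*-t)/2>0$, again a contradiction. ∎

The aim of this section is the following result.

**Proposition 5.1** *Let $z$ be nondegenerate. There is $c>0$ such that for each $x_0\notin Z$ near $z$, a cycle of length $r+1$ with a Wishart matrix $H_0$ and the randomized line search satisfies $D\ge cE(x_0)$ with probability at least $c$.*

When $\partial F(z)$ is not a simplex, fewer than $r+1$ limiting gradients may have zero in their affine hull, and the argument of Sect. 4 fails. We show that this is avoided with probability bounded away from zero.

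Let $r\ge1$, and let $\bar x$ be the point of $M$ nearest to $x_0$. Assume that $g_0,\dots,g_j$ are linearly independent and $\tau_j=F(x_j)-F(\bar x)>0$. Define the *state* $\Pi_j=(S_j,u_j,w_j)$ by

$$u_j=(x_j-\bar x)/\tau_j,\qquad w_j\in S_j,\qquad g_i\cdot w_j=1\quad(i\le j).$$

Note that $\eta_j=1/|w_j|$. The distance between two states is $\|P_S-P_{S'}\|+|u-u'|+|w-w'|$.

Let $\mathcal I_j$ be the compact set of all triples $(S,u,w)$ such that
$$S\subset V,\qquad\dim S=j+1,\qquad u\in V,\qquad h(u)=1,\qquad w=P_Su .$$
Put $C_0=\max\{|v|:v\in V,\ h(v)\le1\}$.

**Lemma 5.2** *Let $0\le j\le r-2$, $\varepsilon>0$ and $\Pi=(S,u,w)\in\mathcal I_j$. There are $\rho>0$ and $p\in V$ with $P_Sp=-w$ which have the following property. If*
$$\operatorname{dist}(\Pi_j,\Pi),\ \ |p_j-p|,\ \ |\bar x-z|,\ \ \tau_j,\ \ \delta_j\ <\rho,$$
*then $\operatorname{dist}(g_{j+1},S_j)>\rho$, $\tau_{j+1}>0$ and $\operatorname{dist}(\Pi_{j+1},\mathcal I_{j+1})<\varepsilon$.*

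*Proof* Choose a unit vector $e\in V\cap S^\perp$ and set $\varphi(t)=h(u+te)-1$. This function is convex and vanishes at $0$. Changing the sign of $e$ if necessary, we may assume that $\varphi\ge0$ on $[0,\infty)$. By (N2) it has a largest zero $t_*\ge0$. Choose $K\ge5C_0$ so large that

$$t\ge t_*,\quad\varphi(t)\le5C_0/K\qquad\text{imply}\qquad t-t_*+C_0\varphi(t)<\varepsilon. \tag{5.1}$$

Put $p=-u+Ke$. It suffices to show that each sequence of cycles in which the five listed quantities tend to zero has a subsequence satisfying the conclusions, with $\operatorname{dist}(g_{j+1},S_j)$ bounded away from zero.

We have $x_{j+1}-\bar x=\tau_ju_j+\delta_jp_j$ and $\tau_{j+1}\le\tau_j$. If $\delta_j/\tau_j\to\infty$ along a subsequence, Lemma 3.1 gives $\tau_{j+1}/\delta_j\to h(p)>0$, which is impossible. So we may assume that $\delta_j/\tau_j\to\lambda$ and $g_{j+1}\to a$. By Lemma 3.1 and (2.2),

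$$\tau_{j+1}/\tau_j\to h(u+\lambda p)\le1,\qquad a\in V\cap\partial h(u+\lambda p),\qquad1+a\cdot p>0 .$$

In particular $\lambda\le2C_0/(K-C_0)\le5C_0/(2K)\le1/2$. Put $t=K\lambda/(1-\lambda)$. Then $u+\lambda p=(1-\lambda)(u+te)$. Hence $\tau_{j+1}>0$ eventually, and
$$\varphi(t)\le\lambda/(1-\lambda)\le5C_0/K .$$

The number $b=a\cdot e$ is a subgradient of $\varphi$ at $t$, and $a\cdot u=1+\varphi(t)-tb$. Therefore
$$0<1+a\cdot p=(t+K)b-\varphi(t),$$
so $b>0$ and $a\notin S$. The inequality $0=\varphi(t_*)\ge\varphi(t)+b(t_*-t)$ gives

$$0\le\varphi(t)/b\le t-t_*. \tag{5.2}$$

Since $a\notin S$, the states $\Pi_{j+1}$ converge to $(S',u',w')$, where
$$S'=S+\mathbb Ra,\qquad u'=\frac{u+te}{1+\varphi(t)},\qquad w'=P_{S'}\Big(u+\Big(t-\frac{\varphi(t)}b\Big)e\Big).$$
Indeed, this $w'$ is the unique vector of $S'$ with $P_Sw'=w$ and $a\cdot w'=1$. We have $(S',u',P_{S'}u')\in\mathcal I_{j+1}$. By (5.1) and (5.2),
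$$|w'-P_{S'}u'|\le\varphi(t)/b+C_0\varphi(t)<\varepsilon .\qquad∎$$

We also use a standard property of Wishart matrices [12, Theorem 3.2.10]. Let $W=XX^T$, where $X$ is a square standard Gaussian matrix on a Euclidean space, and let $e$ be a unit vector. Then $We$ has a positive continuous density on the half-space $\{v:v\cdot e>0\}$. It is independent of $W-Wee^TW/(e^TWe)$, which is a Wishart matrix of the same kind on $e^\perp$. Moreover, $We/(e^TWe)=e+\zeta$, where $\zeta$ has a positive continuous rotation invariant density on $e^\perp$. This property was applied to adaptively chosen vectors in [3].

*Proof of Proposition 5.1* Assume the contrary. Then there is a sequence of points $x_0\to z$, with $x_0\notin Z\cup\{z\}$, for which $D/E(x_0)\to0$ in probability. The probability that the cycle is $A$-bounded tends to one as $A\to\infty$. For $r=0$ this already contradicts Lemma 3.2.

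For $r\ge1$ it suffices to find $\eta>0$ such that

$$\liminf\ \mathbb P(\eta_{r-1}\ge\eta)>0. \tag{5.3}$$

Indeed, for some $A$ we can then select $A$-bounded cycles with $D=o(E(x_0))$ and $\eta_{r-1}\ge\eta$. But Lemma 3.2 gives $\eta_{r-1}\le\eta_l\to0$ along a subsequence. We prove (5.3) in three steps.

*Step 1: choice of targets.* Put $\varepsilon_{r-1}=1$. Given $\varepsilon_{j+1}$, apply Lemma 5.2 with $\varepsilon=\varepsilon_{j+1}$ to each $\Pi\in\mathcal I_j$, obtaining a pair $(p,\rho)$. Surround $\Pi$ by an open ball of radius at most $\rho$ in which all states $(S',u',w')$ satisfy $|P_{S'}p+w'|<\rho/4$. Finitely many of these balls cover the $\varepsilon_j$-neighborhood of $\mathcal I_j$ for some $\varepsilon_j\in(0,1]$.

Let $\rho_*>0$ be smaller than $1/C_0$ and than all the finitely many numbers $\rho$ so selected. Put $S_{-1}=\{0\}$ and $\ell_i=\operatorname{dist}(g_i,S_{i-1})$. Let $\mathcal E_j$ be the event that, for all $i\le j$,
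$$\Pi_i\text{ is defined},\qquad\operatorname{dist}(\Pi_i,\mathcal I_i)<\varepsilon_i,\qquad\ell_i>\rho_* .$$
On $\mathcal E_j$ the points $x_0,\dots,x_j$ tend uniformly to $z$, their gradients are bounded, and $\eta_j$ is bounded away from zero. So it suffices to prove that $\liminf\mathbb P(\mathcal E_j)>0$ for $j\le r-1$.

Since $F$ is differentiable at $x_0$, we have $x_0\notin M$ eventually. By Lemma 3.1, $\tau_0>0$ eventually, and every limit $(u,a)$ of $(u_0,g_0)$ lies in $V\times V$ and satisfies $h(u)=a\cdot u=1$. Thus $\mathcal E_0$ eventually holds.

*Step 2: distribution of the direction.* Set $W_{-1}=H_0$ and $p^*_{-1}=0$. As long as the gradients are linearly independent, define
$$W_j=W_{j-1}-\frac{W_{j-1}g_jg_j^TW_{j-1}}{g_j^TW_{j-1}g_j},\qquad p_j^*=p^*_{j-1}-\vartheta_j\frac{W_{j-1}g_j}{g_j^TW_{j-1}g_j},\qquad\vartheta_j=1+g_j\cdot p^*_{j-1}.$$
Then $p_j^*\in H_0S_j$ and $g_i\cdot p_j^*=-1$ for $i\le j$.

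Apply Lemma 2.1 successively on $\mathcal E_j$, as in the proof of Lemma 2.2. It shows that $p_0,\dots,p_j$ are bounded in probability, and that $g_i\cdot(p_k-p_k^*)\to0$ in probability for $i\le k\le j$. In view of (2.3) and the bounds $\ell_i>\rho_*$,

$$p_k-p_k^*\to0\quad\text{in probability on }\mathcal E_j\qquad(k\le j). \tag{5.4}$$

Let $\mathcal H_j$ be the $\sigma$-algebra generated by all the first trial steps and by the vectors $W_{i-1}g_i$, $i<j$. These vectors determine $H_0g_i$ for $i<j$. By the remark following (2.3), $\mathcal H_j$ therefore determines $x_0,\dots,x_j$, the vector $p^*_{j-1}$ and the event $\mathcal E_j$.

By induction and the Wishart property, $W_{j-1}$ is conditionally Wishart on $S_{j-1}^\perp$ given $\mathcal H_j$. Hence

$$p_j^*=p^*_{j-1}-(\vartheta_j/\ell_j)(e_j+\zeta_j). \tag{5.5}$$

Here $e_j$ is the normalized component of $g_j$ orthogonal to $S_{j-1}$. Conditionally on $\mathcal H_j$, the vector $\zeta_j$ has a fixed positive continuous rotation invariant density on $S_j^\perp$.

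*Step 3: induction.* Let $j\le r-2$ and $\liminf\mathbb P(\mathcal E_j)>0$. By (5.4) and (2.2), for large $K$ the $\mathcal H_j$-measurable event
$$\mathcal E_j'=\mathcal E_j\cap\{|p^*_{j-1}|\le K,\ \vartheta_j\ge(1-c_2)/2\}$$
also satisfies $\liminf\mathbb P(\mathcal E_j')>0$.

On $\mathcal E_j'$, take the first ball of Step 1 which contains $\Pi_j$, and let $(p,\rho)$ be its pair. The affine space $-w_j+S_j^\perp$ passes within $\rho/4$ of $p$. By (5.5), $p_j^*$ is distributed on this space with bounded center and with scale bounded above and away from zero. So $|p_j^*-p|<\rho/2$ with conditional probability bounded away from zero.

Discarding events whose probability tends to zero, we also have $|p_j-p_j^*|<\rho_*/2$ and $\delta_j,\tau_j,|\bar x-z|<\rho_*$. Lemma 5.2 then shows that $\mathcal E_{j+1}$ occurs. Thus $\liminf\mathbb P(\mathcal E_{j+1})>0$, and (5.3) follows. ∎

## 6 Proof of Theorem 1.1

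**Proposition 6.1** *Let $F$ be a coercive function of maximum type satisfying (Z). Assume that its stationary points are nondegenerate and have distinct values. Then $F$ has property (P).*

*Proof* Let $x_0\notin Z$. By Lemma 5.1 the method is almost surely well defined. The iterates are bounded and $F(x_k)$ decreases to a limit. Let $\mathcal F_k$ be the history up to the computation of $x_k$.

We first show that all cluster points are stationary. Let $\hat x$ be nonstationary. There are a unit vector $u$ and numbers $\rho,\mu,L>0$ such that $g\cdot u\ge\mu$ and $|g|\le L$ whenever $g\in\partial F(x)$ and $x\in B(\hat x,2\rho)$.

Fix $c_3\in(c_2,1)$, and call a step *good* if $|s_k/|s_k|+u|<\varepsilon$. If $\varepsilon$ is small, then by (1.3) a good step from $B(\hat x,2\rho)$ decreases $F$ by at least $c_1\mu|s_k|/2$. If it also ends in this ball, then $g_{k+1}\cdot u\le c_3\,g_k\cdot u$.

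Choose $J$ with $c_3^JL<\mu$. Consecutive good steps from $B(\hat x,\rho)$ must leave $B(\hat x,2\rho)$ within $J$ iterations, and so decrease $F$ by at least $c_1\mu\rho/2$. By the Wishart property and compactness, each step from $B(\hat x,2\rho)$ is good with conditional probability bounded away from zero.

The conditional Borel–Cantelli lemma now shows that $B(\hat x,\rho)$ is almost surely visited only finitely often. Countably many such balls cover the nonstationary points. Hence all cluster points are stationary. They have the same value, so $x_k$ converges to a stationary point.

The stationary points are isolated and therefore countable. Fix one of them, $z$. Given $\mathcal F_k$, with probability at least $\pi(1-\pi)^r$ there is a reset at iteration $k$ and none in the next $r$ iterations. By Proposition 5.1 there is $c>0$ such that the event
$$\mathcal B_k=\{F(x_k)-F(x_{k+r+1})\ge cE(x_k)\}$$
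satisfies $\mathbb P(\mathcal B_k\mid\mathcal F_k)\ge c$ whenever $x_k$ is near $z$.

Consider the event $x_k\to z$. By the strong law for bounded martingale differences, the indices $i$ for which $\mathcal B_{i(r+1)}$ occurs have lower density at least $c$. By (3.1), each occurrence reduces $F(x_k)-F(z)\ge0$ by a fixed factor. Hence, almost surely on this event,

$$F(x_k)-F(z)=O(\kappa^k) \tag{6.1}$$

for a deterministic $\kappa<1$.

Let $\kappa<\kappa'<1$. If $E(x_k)>(\kappa')^k$ for infinitely many $k$, then by the conditional Borel–Cantelli lemma $\mathcal B_k$ almost surely occurs for infinitely many of them. This contradicts (6.1). Thus $|x_k-z|^2\le(\kappa')^k$ eventually. ∎

It remains to show that the assumptions of Proposition 6.1 are typical. The arguments are of a standard kind; compare [6, 13].

**Lemma 6.1** *Let $F$ be of maximum type. Assume that $\mathbb R^n$ is partitioned into finitely many $C^2$ manifolds $M$ such that $F|_M$ is $C^2$ and (N3) holds near each point of $M$. Then for almost every $a$ the stationary points of $F(x)-a\cdot x$ have distinct values, and each is nondegenerate with respect to the manifold containing it.*

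*Proof* For each $M$, the set
$$\Lambda=\{(x,a):x\in M,\ P_xa=\nabla_MF(x)\}$$
is an $n$-dimensional $C^1$ manifold. By (N3) it contains the graph of $\partial F$ over $M$. The projection $(x,a)\mapsto a$ is regular exactly where the Hessian of $F(x)-a\cdot x$ on $M$ is nonsingular. Sard's theorem gives (N1) for almost every $a$.

In each fiber of $\Lambda$ over $M$, the boundary of the convex set $\partial F(x)$ is null. By Fubini's theorem the union of these boundaries is null in $\Lambda$, and so is its projection. Outside this projection (N2) holds.

Finally, near two regular points $(z_1,a)$ and $(z_2,a)$ with $z_1\ne z_2$, the critical points are $C^1$ functions of $a$. The difference of their values has gradient $z_2-z_1\ne0$, so it vanishes only on a null set. Countably many such pairs of branches suffice. ∎

*Proof of Theorem 1.1(b)* Every locally Lipschitz semialgebraic function admits a finite partition of $\mathbb R^n$ into $C^2$ manifolds on each of which it is $C^2$ and locally satisfies (N3). This is the Verdier projection formula [2, 4].

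The points of nondifferentiability form a semialgebraic set of dimension less than $n$, so they lie in the zero set of a nonzero polynomial. Thus (Z) holds. Apply Lemma 6.1 and Proposition 6.1. ∎

*Proof of Theorem 1.1(a)* For a natural number $R$, let $\mathcal G_R$ consist of all elements of $\mathcal M$ with the following two properties.

1. The stationary points in $B(0,R)$ are simple and have distinct values.
2. For $i\ne j$, every line meets $\{f_i=f_j\}\cap B(0,R)$ in a set of length less than $1/R$.

We show that $\mathcal G_R$ is open. Property 2 is open by compactness of the set of lines meeting the ball and Fatou's lemma. Now let a sequence of problems tend to an element of $\mathcal G_R$, and let stationary points of these problems in $B(0,R)$ tend to $z$. Then $z$ is stationary for the limit problem. The multipliers tend to the unique positive multipliers at $z$, so the active set eventually equals the active set $J$ at $z$.

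The system
$$\sum_{i\in J}\lambda_i\nabla f_i(x)=0,\qquad\sum_{i\in J}\lambda_i=1,\qquad f_i(x)=\tau\quad(i\in J)$$
has a nonsingular Jacobian in $(x,\lambda,\tau)$ at the limit. Hence the stationary point near $z$ is eventually unique and simple. Property 1 is therefore open as well.

We show that $\mathcal G_R$ is everywhere dense. Given $(f_1,\dots,f_m)\in\mathcal M$, approximate each $f_i$ in $C^2(B(0,R+2))$ by a polynomial $q_i$. Then make three arbitrarily small changes.

First, add $i\varepsilon|x|^{2d}$ to $q_i$, where $2d$ exceeds all the degrees and $d\ge1$. Each difference $q_i-q_j$ is now nonconstant on every line.

Second, by Sard's theorem add constants so that wherever several of the $q_i$ coincide, their gradients are affinely independent. The sets on which the active set is constant then form a partition as in Lemma 6.1.

Third, subtract from all the $q_i$ a linear function supplied by Lemma 6.1. For affinely independent gradients, (N2) means that the multipliers are positive. So all stationary points are now simple and have distinct values.

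Let $\chi$ be a fixed smooth function equal to one on $B(0,R+1)$ and supported in $B(0,R+2)$. The functions $f_i+\chi(q_i-f_i)$ form an element of $\mathcal G_R$ arbitrarily close to $(f_1,\dots,f_m)$.

By Baire's theorem, $\mathcal G=\bigcap_R\mathcal G_R$ is an everywhere dense $G_\delta$ set. Its elements satisfy (Z) with $Z=\bigcup_{i\ne j}\{f_i=f_j\}$, and Proposition 6.1 applies to them. Theorem 1.1 is proved. ∎
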